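\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\B}{\mathbf{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Corr}{Corr}

\title{A short proof of the local--global correlation bound\\ for disordered energy landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The exit rates of a continuous-time Markov chain often predict its stationary distribution. Calvert and Randall proved a form of this statement for Arrhenius-like dynamics on separable Gaussian energy landscapes over connected, regular graphs with $n\geq 6$ vertices. Assuming that the exit rates are almost surely not all equal, they showed that the expected correlation between the effective potential and the log exit rate is at least $1-8(1+O(n^{-1/2}))(\sigma_B/\sigma_W)^2$, where $\sigma_B$ and $\sigma_W$ are the standard deviations of the barriers and wells. We give a short, self-contained proof under the same hypotheses, with the explicit coefficient $7n/(n-5)$. It consists of an algebraic identity, a fourth-moment bound obtained by rotating a Gaussian vector, and the Cauchy--Schwarz inequality.
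\end{abstract}

\section{Introduction}

The long-run fraction of time that a Markov chain spends in a state depends on how long a visit lasts and on how often visits occur. The rates leaving the state determine the first factor, while the second can involve every rate of the chain. Even so, the first factor alone is a good predictor for many physical systems. Chvykov et al.\ \cite{CBV21} observed this in robot swarms and formulated it as the principle of low rattling. This note concerns a class of random reversible chains for which Calvert and Randall \cite{CR25a} made the prediction rigorous.

\subsection{Dynamics on an energy landscape}

Let $G$ be a simple, connected graph on $[n]=\{1,\dots,n\}$, and write $j\sim i$ when $i$ and $j$ are adjacent. An energy landscape $(\W,\B)$ assigns a real well depth $W_i$ to each vertex and a real barrier height $B_{ij}=B_{ji}$ to each edge. Its Arrhenius-like dynamics is the irreducible Markov chain with transition rates
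\begin{equation}\label{eq:rates}
Q_{ij}=\exp(W_i-B_{ij}),\qquad j\sim i.
\end{equation}
Since $e^{-W_i}Q_{ij}$ is symmetric in $i$ and $j$, the stationary distribution is $\pi_i\propto e^{-W_i}$. The exit rate $q_i=\sum_{j:\,j\sim i}Q_{ij}$ of state $i$ satisfies
\begin{equation}\label{eq:A}
\log q_i=W_i+A_i,\qquad\text{where}\qquad A_i=\log\sum_{j:\,j\sim i}e^{-B_{ij}}.
\end{equation}

\subsection{The local--global correlation}

Let $I$ be a uniformly random state. Throughout, $\Var$ and $\Corr$ are taken over $I$ with the landscape held fixed, and $\E$ averages over the landscape. The local--global correlation compares the effective potential $-\log\pi_I$ with the log exit rate:
\begin{equation}\label{eq:rho}
\rho=\Corr(-\log\pi_I,\log q_I)=\Corr(W_I,W_I+A_I).
\end{equation}
It is defined as long as neither the well depths nor the exit rates are all equal.

Calvert and Randall gave a formula for this correlation in a general chain \cite{CR24}, bounded its expectation on disordered landscapes \cite{CR25a}, and estimated it for a particle system and a spin glass \cite{CR25b}. Calvert \cite{Cal26} later gave conditions under which it tends to $1$ on dense networks whose pairs of edge weights are i.i.d., without assuming reversibility. The bound in \cite{CR25a} allows sparse graphs and barriers that depend on the wells, and we know of no earlier proof of it other than the original.

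\section{Main results}

We work with the following class of landscapes, taken from \cite[Definitions~2.1 and~2.2]{CR25a}.

\begin{definition}\label{def:landscape}
For $\sigma_W,\sigma_B>0$, a random landscape $(\W,\B)$ is $(\sigma_W,\sigma_B)$-disordered if the $W_i$ are i.i.d.\ $\N(0,\sigma_W^2)$ and each $B_{ij}$ is $\N(0,\sigma_B^2)$. It is separable if, in addition, there are a measurable $f:\R\to\R$ and $\sigma>0$ with the following property: at each state $i$, the vector $(B_{ij}-f(W_i))_{j:\,j\sim i}$ is independent of $W_i$ and has i.i.d.\ $\N(0,\sigma^2)$ entries.
\end{definition}

Our first result is the main theorem of \cite{CR25a}, with an explicit coefficient.

\begin{theorem}\label{thm:main}
Let $(\W,\B)$ be a separable, $(\sigma_W,\sigma_B)$-disordered landscape on a connected, regular graph with $n\geq6$ vertices. If the exit rates of the dynamics \eqref{eq:rates} are a.s.\ not all equal, then
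\[
\E(\rho)\geq 1-\frac{7n}{n-5}\left(\frac{\sigma_B}{\sigma_W}\right)^2.
\]
\end{theorem}

\noindent Since $7n/(n-5)\leq 7(1+30/n)$ for $n\geq6$, this implies \cite[Theorem~1]{CR25a}, where the coefficient is $8(1+O(n^{-1/2}))$.

The original proof uses two propositions and six lemmas. It compares $\E(\rho)$ with the expectation of $\Var A_I/\Var W_I$ by separating cases according to the sign of $\rho$ and the size of the ratio. It then decouples the numerator from the denominator with an independent copy of the wells. Finally, it estimates two moments of $\Var A_I$, by splitting $A_i$ into two parts and quoting the Gaussian concentration inequality.

Three observations remove these steps. First, the comparison holds for each individual landscape, with no cases. Second, separability makes the barriers at a state jointly Gaussian, so a direct calculation bounds the fourth central moment of $A_i$ in one piece. Third, this moment is small enough that Cauchy--Schwarz can be applied to the main term, one state at a time. The dependence between wells and barriers then needs no separate treatment.

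The ingredients are not new. From \cite{CR25a} we keep the decomposition \eqref{eq:A}, the ratio of variances, the chi-squared law of its denominator, and the fact that the gradient of log-sum-exp is a probability vector. That paper also uses a fourth moment and Cauchy--Schwarz, to control its decoupling error. Our pointwise comparison is a form of the Dunkl--Williams inequality \cite{DW64}, and our moment calculation is the rotation argument of Maurey and Pisier \cite[Chapter~2]{Pis86}. We prove both below.

\subsection{A consequence for the trap model}

The Bouchaud trap model \cite{Bou92}, in the form considered in \cite{CR25a}, has a parameter $\lambda\in[0,1]$ and transition rates
\begin{equation}\label{eq:trap}
R_{ij}=\exp\big(\lambda W_i-(1-\lambda)W_j\big),\qquad j\sim i.
\end{equation}
The reduction in \cite{CR25a} recovers the second theorem of that paper, with $14n/(n-5)$ in place of $16(1+O(n^{-1/2}))$.

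\begin{theorem}\label{thm:trap}
On a connected, regular graph with $n\geq6$ vertices, let the $W_i$ be i.i.d.\ $\N(0,\sigma_W^2)$, where $\sigma_W>0$. For every $\lambda\in[0,1]$, the dynamics \eqref{eq:trap} satisfies
\[
\E(\rho)\geq1-\frac{14n}{n-5}(1-\lambda)^2.
\]
\end{theorem}

\begin{proof}
Let $d$ be the degree. If $\lambda=1$, then $q_i=de^{W_i}$ and $\rho=1$ a.s. Otherwise, \eqref{eq:trap} is \eqref{eq:rates} with $B_{ij}=(1-\lambda)(W_i+W_j)$. This landscape is separable, with $f(x)=(1-\lambda)x$ and $\sigma_B^2=2(1-\lambda)^2\sigma_W^2$. To check the condition on the exit rates, fix $k\sim i$. When $\W$ is the $i$th standard basis vector,
\[
q_i=de^{\lambda}>d-1+e^{-(1-\lambda)}=q_k.
\]
Hence $q_i-q_k$ is a nonzero real-analytic function of $\W$, and it vanishes with probability zero. Theorem~\ref{thm:main} now applies.
\end{proof}

\subsubsection*{Organization}

Section~\ref{sec:pointwise} bounds $1-\rho$ for a fixed landscape, and Section~\ref{sec:moment} contains the fourth-moment calculation. Section~\ref{sec:proof} deduces Theorem~\ref{thm:main} from the two.

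\section{Bounding the correlation of a fixed landscape}\label{sec:pointwise}

The first step is deterministic. Let $\bar W$ be the average of the well depths, and set
\[
S=\sum_{i\in[n]}(W_i-\bar W)^2=n\Var W_I.
\]

\begin{proposition}\label{prop:pointwise}
Whenever $\rho$ is defined, every real number $m$ satisfies
\[
1-\rho\leq\frac{2}{S}\sum_{i\in[n]}(A_i-m)^2.
\]
\end{proposition}

\begin{proof}
Let $u$ and $v$ be the standard deviations of $W_I$ and $W_I+A_I$. These two variables have difference $A_I$ and correlation $\rho\in[-1,1]$, so
\[
\Var A_I=u^2+v^2-2\rho uv=\frac{1-\rho}{2}(u+v)^2+\frac{1+\rho}{2}(u-v)^2\geq\frac{1-\rho}{2}\,u^2.
\]
The claim follows because $nu^2=S$ and $n\Var A_I\leq\sum_i(A_i-m)^2$.
\end{proof}

\section{Estimating a fourth moment}\label{sec:moment}

The second step concerns a single state. On a graph of degree $d$, the quantity $A_i$ is the value of
\[
L(\mathbf{x})=\log\sum_{j\in[d]}e^{-x_j}
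\]
at the vector of barriers adjacent to $i$. The functions $p_j(\mathbf{x})=-\partial_jL(\mathbf{x})=e^{-x_j}/\sum_ke^{-x_k}$ are positive and sum to $1$. Also, $|L(\mathbf{x})|\leq\log d+\max_j|x_j|$, so the moments below are finite.

\begin{proposition}\label{prop:moment}
If $\X$ is a centered Gaussian vector in $\R^d$ whose entries all have variance $s^2$, then $Y=L(\X)-\E L(\X)$ satisfies $\E(Y^4)\leq10s^4$.
\end{proposition}

\begin{proof}
Let $(\X',Y')$ be an independent copy of $(\X,Y)$, and define
\[
\mathbf{U}(\theta)=\X\cos\theta+\X'\sin\theta,\qquad \mathbf{V}(\theta)=-\X\sin\theta+\X'\cos\theta.
\]
For each $\theta$, these vectors are jointly Gaussian, each has the covariance of $\X$, and their cross-covariance is zero. They are therefore independent copies of $\X$. As $\theta$ runs from $0$ to $\pi/2$, the point $\mathbf{U}(\theta)$ moves from $\X$ to $\X'$ with velocity $\mathbf{V}(\theta)$, so
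\[
Y-Y'=\int_0^{\pi/2}\sum_{j\in[d]}p_j(\mathbf{U}(\theta))\,V_j(\theta)\,d\theta.
\]
The right-hand side is $\pi/2$ times a weighted average of the numbers $V_j(\theta)$. By Jensen's inequality and the independence of $\mathbf{U}(\theta)$ and $\mathbf{V}(\theta)$,
\[
\E\big((Y-Y')^4\big)\leq\Big(\frac{\pi}{2}\Big)^3\int_0^{\pi/2}\sum_{j\in[d]}\E\big(p_j(\mathbf{U}(\theta))\big)\,\E\big(V_j(\theta)^4\big)\,d\theta=\Big(\frac{\pi}{2}\Big)^4\cdot3s^4\leq20s^4.
\]
Since $Y$ and $Y'$ are i.i.d.\ and centered, the left-hand side equals $2\,\E(Y^4)+6(\E Y^2)^2$, which is at least $2\,\E(Y^4)$.
\end{proof}

\section{Completing the proof}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The well depths are a.s.\ distinct and the exit rates are a.s.\ not all equal, so $\rho$ is a.s.\ defined.

We first check that Proposition~\ref{prop:moment} applies. Let $d$ be the degree. By separability,
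\[
(B_{ij})_{j:\,j\sim i}=f(W_i)\,(1,\dots,1)+\boldsymbol{\xi}_i,
\]
where $\boldsymbol{\xi}_i\sim\N(\mathbf{0},\sigma^2\mathbf{I}_d)$ is independent of $W_i$. Any one coordinate of this identity shows that the characteristic function $\varphi$ of $f(W_i)$ satisfies $e^{-\sigma_B^2t^2/2}=\varphi(t)\,e^{-\sigma^2t^2/2}$. Since $|\varphi|\leq1$, it follows that $\sigma\leq\sigma_B$ and $f(W_i)\sim\N(0,\sigma_B^2-\sigma^2)$, where the variance may be zero. The barriers adjacent to $i$ thus form a centered Gaussian vector whose law does not depend on $i$. Consequently, the $A_i$ have a common mean $m$, and Proposition~\ref{prop:moment} gives $\E\big((A_i-m)^4\big)\leq10\sigma_B^4$.

Next, $S/\sigma_W^2$ is chi-squared with $n-1$ degrees of freedom. Integrating against its density shows that, for $n\geq6$,
\[
\sigma_W^4\,\E(S^{-2})=\frac{\Gamma\big(\frac{n-1}{2}-2\big)}{4\,\Gamma\big(\frac{n-1}{2}\big)}=\frac{1}{(n-3)(n-5)}\leq\frac{1}{(n-5)^2}.
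\]
We take expectations in Proposition~\ref{prop:pointwise} and apply the Cauchy--Schwarz inequality to each summand:
\[
1-\E(\rho)\leq2\sum_{i\in[n]}\sqrt{\E\big((A_i-m)^4\big)\,\E(S^{-2})}\leq\frac{2\sqrt{10}\,n}{n-5}\left(\frac{\sigma_B}{\sigma_W}\right)^2.
\]
The theorem follows because $2\sqrt{10}<7$.
\end{proof}

\begin{remark}
Separability was used only to show that the vectors $(B_{ij})_{j:\,j\sim i}$ are Gaussian with a common law. Theorem~\ref{thm:main} therefore remains true with this weaker condition in place of separability, whatever the correlations among the barriers at a state and however the barriers depend on the wells.
\end{remark}

\end{document}
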